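# Online Unlearning Is Harder Than Retraining: The Optimal Trade-off Between Regret and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much computation online unlearning requires when the costs are convex and Lipschitz. For $T$ rounds, $k$ deletions and an average of $q\ge1$ subgradient queries per round, we find the dimension-free minimax regret up to logarithmic factors. At the budget of online gradient descent, $q=1$, it is $k+k^{1-1/\sqrt2}\sqrt T$. As $q$ grows, the regret passes through a sequence of explicit power laws, and it reaches $k+\sqrt T$ only at $q\approx k^2$. Keeping $\sqrt T$ regret therefore costs about $kT$ queries per deletion, which is $k$ times the cost of retraining from scratch. Our algorithm unlearns exactly. The matching lower bound holds for approximate unlearning with unlimited memory.

## 1 Introduction

A model that learns from a stream may be asked, at any time, to forget part of that stream. Hu, Schölkopf and Sanyal [1] formalised this task as *online learning and unlearning*: after each deletion, the learner's outputs must be indistinguishable from those of a run that never saw the deleted data. They gave two algorithms for smooth costs, with regret bounds that grow with the dimension. They asked for efficient active algorithms that avoid strong convexity, and for regret lower bounds. They also observed that an interesting lower bound must restrict computation, since a learner with unlimited resources can recompute a regularised leader in every round.

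Work on the cost of unlearning usually takes retraining as the ceiling and asks what fraction of it can be saved. Offline, savings are known for approximate unlearning [2] and for exact unlearning [3, 4, 5]. For general non-smooth convex losses, the accuracy in [5] degrades with the dimension. Known lower bounds identify regimes where unlearning is no faster than retraining [6], or concern space [7], statistical error [8], or stable algorithms for reinforcement learning [9]. To our knowledge, the best dimension-free regret for Lipschitz costs at one query per round was $O(\sqrt{kT})$, obtained by restarting after every deletion.

In this work, we find the whole trade-off between regret and queries for Lipschitz convex costs. It shows that retraining is not the ceiling in the online setting. A recomputed model carries an optimisation error, and an online learner pays for that error in the rounds that follow. Each deletion can force a new error and a new payment.

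Our contributions are the following.

- **Algorithm.** We give a *layered* learner-unlearner that unlearns exactly and needs neither smoothness nor strong convexity. With one query per round, its regret is $\tilde O(k+k^{1-1/\sqrt2}\sqrt T)$ in every dimension, where $1-1/\sqrt2\approx0.293$.
- **Lower bound.** We prove that the algorithm is optimal up to logarithmic factors, for every number of deletions and every budget $q\ge1$.
- **Separation from retraining.** Every learner that spends $O(1)$ queries per round and $O(T)$ per deletion has worst-case regret $\tilde\Omega(k^{1/8}\sqrt T)$. For $k\le\sqrt T$, regret $\tilde O(\sqrt T)$ takes $\tilde\Theta(k^2T)$ queries in total.

Section 2 defines the model and states the trade-off. Sections 3 and 4 present the algorithm and the lower bound, and Section 5 compares them with earlier methods. Complete proofs are in the appendices.

## 2 Preliminaries and Problem Setup

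### 2.1 Preliminaries

**Online learning-unlearning.** Let $\mathcal K\subset\mathbb R^d$ be closed and convex with diameter at most $1$, and let $\Pi_{\mathcal K}$ be the projection onto it. Each cost $f_t$ is convex and comes with an oracle. A *query* at $x\in\mathcal K$ returns $f_t(x)$ and a subgradient $\nabla f_t(x)$ of norm at most $1$. For diameter $D$ and Lipschitz constant $L$, all regret bounds scale by $LD$.

An oblivious adversary fixes $f_1,\dots,f_T$ and at most $k$ deletion requests. Request $i$ arrives at time $\tau[i]$ and names a round $u[i]\le\tau[i]$ not named before. In round $t$, the learner outputs $z_t\in\mathcal K$, pays $f_t(z_t)$, obtains the oracle of $f_t$, and then receives the requests with $\tau[i]=t$. It knows $T$ and $k$, and it may query any oracle it has obtained at any later time.

The $i$-th *reference run* is the run of the same learner in which $f_{u[1]},\dots,f_{u[i]}$ are replaced by a skip symbol $\perp$. In place of the requests, it receives blank requests at times $\tau[1],\dots,\tau[i]$.

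**Definition 1** (after [1]). Let $\alpha>1$ and $\varepsilon\ge0$. A learner is an *$(\alpha,\varepsilon)$-online learner-unlearner (OLU)* if, for every input and every $i$, its outputs in rounds $\tau[i]<t\le\tau[i+1]$ have $\alpha$-Rényi divergence at most $\varepsilon$ from those of the $i$-th reference run. The last interval ends at $T$. The OLU is *exact* if $\varepsilon=0$.

We allow simultaneous requests. This does not affect the results, because inserting one round of zero cost per request separates them and at most doubles $T$.

**Regret.** We use the standard regret $\sum_t f_t(z_t)-\min_z F(z)$, where $F=\sum_tf_t$. In [1], the comparator changes after request $i$ to a minimiser $z_i^\star$ of $F-\sum_{j\le i}f_{u[j]}$, and a quadratic growth assumption limits its movement.

If $F(z)-F(z^\star)\ge\frac{\kappa T}2\|z-z^\star\|^2$ for all $z$, then $\frac{\kappa T}2\|z_i^\star-z^\star\|^2\le k\|z_i^\star-z^\star\|$. The two regrets then differ by at most $2k/\kappa$. If the costs share a minimiser, as they do in our lower bounds, the two regrets are equal.

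### 2.2 Regret under a query budget

A learner has *budget* $q$ if it makes at most $qT$ queries in expectation on every input, including the reference inputs. Memory and all other computation are free. Let $\mathcal R(T,k,q)$ be the least worst-case expected regret of an $(\alpha,\varepsilon)$-OLU with budget $q$, in the worst case over $d$ and $\mathcal K$.

Define $A_0=0$, $A_1=1$ and $A_{j+1}=4A_j-2A_{j-1}$, so the sequence begins $0,1,4,14,48$. For $j\ge1$, put

$$\mu_j=\frac{A_{j-1}}{A_j},\qquad \nu_j=\frac12-\mu_j-\frac1{2A_j},\qquad \Psi_j=k^{\mu_j}q^{-\nu_j},\qquad \Psi(k,q)=\sup_{j\ge1}\Psi_j .$$

**Theorem 1.** There are constants $c=c(\alpha,\varepsilon)>0$ and $C$ such that, for all $T\ge2$, $1\le k\le T$ and $q\ge1$,

$$c\left(k+\frac{\Psi(k,q)\sqrt T}{\log T}\right)\le\mathcal R(T,k,q)\le C(\log\log 16k)^2\left(k+\Psi(k,q)\sqrt T\right).$$

The upper bound is attained by an exact OLU.

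Theorem 1 combines Theorems 2–4 below. The first regimes of $\Psi$, and their limit, are as follows.

| Budget | $\Psi(k,q)$ |
|---|---|
| $q\ge k^2$ | $1$ |
| $k^{2/3}\le q\le k^2$ | $k^{1/4}q^{-1/8}$ |
| $k^{4/13}\le q\le k^{2/3}$ | $k^{2/7}q^{-5/28}$ |
| $k^{4/25}\le q\le k^{4/13}$ | $k^{7/24}q^{-19/96}$ |
| $\vdots$ | $\vdots$ |
| $q=1$ | $k^{1-1/\sqrt2}$ |

Both bounds come from the recursion in part (b) of the next lemma.

**Lemma 1.**

(a) The sequences $\mu_j$ and $\nu_j$ are nondecreasing, start at $0$, and converge to $1-1/\sqrt2$ and $1/\sqrt2-1/2$ respectively. If $4^{J_0-1}\ge\log_2(2k)$, then $\Psi\le2\max_{j\le J_0}\Psi_j$.

(b) For $\rho>0$, the sequence

$$p_0=\frac1k,\qquad p_1=\frac1{\rho^2},\qquad p_{j+1}=\frac{p_j^4}{q\,p_{j-1}^2}\tag{1}$$

satisfies $p_j=(\Psi_j/\rho)^{2A_j}$ for all $j\ge1$.

Thus $\Psi$ is the least $\rho$ for which every $p_j$ is a probability.

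## 3 Layered Unlearning

Our algorithm builds on two known ideas. One is to re-optimise on the retained data after a deletion [1, 2]. The other is to use a random subset of the data and recompute only when a deletion hits it [4]. We arrange such subsets in levels, so that each level corrects the optimisation error of the previous one.

**Layered OLU.** Level $\ell$ keeps an *anchor* $\hat x_\ell$, computed from a $p_\ell$-fraction of the rounds since level $\ell-1$ was last refreshed. Deeper levels sample more densely, so they are hit more often, but they cover shorter periods. Online gradient descent (OGD) runs from the deepest anchor.

Take $\rho=2\Psi(k,q)$ in (1), and let $J\ge1$ be the first index with $p_{J+1}\le p_J$. By Lemma 1, $p_j\le4^{-A_j}$ for $j\ge1$, and $p_1\ge1/(4k)$. Hence $J$ exists and $J=O(\log\log16k)$. For $0\le\ell\le J$, let $m_\ell$ be the power of two in $[T/(kp_\ell),\,2T/(kp_\ell))$. For $1\le\ell\le J$, set

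$$Q_\ell=\Big\lfloor\frac{qm_\ell}{8J}\Big\rfloor,\qquad \gamma=\frac{\rho}{J^2\sqrt T},\qquad \eta_\ell=\ell\gamma p_\ell,\qquad \eta_{J+1}=(J+1)\gamma p_J .$$

> **Algorithm 1: Layered OLU**
>
> Initialise $z,\hat x_0,\dots,\hat x_J$ at one fixed point of $\mathcal K$. All levels count as refreshed at time $0$. For $t=1,\dots,T$:
>
> 1. Output $z_t=z$.
> 2. If $f_t\ne\perp$, draw a *mark* $\xi_t$ uniformly from $[0,1]$. If $\xi_t\le p_J$, set $z\leftarrow\Pi_{\mathcal K}[z-(\eta_{J+1}/p_J)\nabla f_t(z)]$.
> 3. Give each request at time $t$ the mark of the round it names, and discard that cost. A blank request gets a fresh uniform mark.
> 4. For $\ell=1,\dots,J$ in order, *refresh* level $\ell$ if $m_\ell$ divides $t$ or some request at time $t$ has mark at most $p_\ell$.
> 5. If level $J$ was refreshed, set $z\leftarrow\hat x_J$.

To refresh level $\ell$, let $S$ be the set of retained rounds with mark at most $p_\ell$ played since the last refresh of level $\ell-1$. We approximately minimise

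$$\Phi(x)=\frac{\|x-\hat x_{\ell-1}\|^2}{2\eta_\ell}+\frac1{p_\ell}\sum_{s\in S}f_s(x)\tag{2}$$

by stochastic subgradient steps. Starting from $v_1=\hat x_{\ell-1}$, draw $s_i$ uniformly from $S$ and put

$$v_{i+1}=\Pi_{\mathcal K}\Big[\tfrac i{i+1}v_i+\tfrac1{i+1}\Big(\hat x_{\ell-1}-\tfrac{\eta_\ell|S|}{p_\ell}\nabla f_{s_i}(v_i)\Big)\Big].\tag{3}$$

The new anchor is $\hat x_\ell=v_{Q_\ell+1}$, or $\hat x_{\ell-1}$ if $S$ is empty. Since $p_1\le\dots\le p_J$, refreshing a level also refreshes every deeper level.

### 3.1 Unlearning guarantee

**Theorem 2.** Algorithm 1 is an exact OLU with budget $q$.

*Proof.* Couple the real run with the $i$-th reference run. Use the same marks for the rounds that both see, and the same randomness in (3) at each time and level. Give blank request $j\le i$ the mark $\xi_{u[j]}$. This is a valid coupling, because the reference run uses these marks nowhere else. The refresh times of the two runs then agree.

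Fix $\tau[i]<t\le\tau[i+1]$ and consider the latest refresh of level $\ell$ before round $t$. It used the current value of $\hat x_{\ell-1}$. Its set $S$ contains none of $u[1],\dots,u[i]$, since deleting a member of $S$ would have caused a later refresh. By induction on $\ell$, the current anchors agree in the two runs. For the same reason, the OGD steps since the latest refresh of level $J$ agree. Hence both runs output the same $z_t$.

In expectation, level $\ell$ is refreshed at most $T/m_\ell+kp_\ell\le2kp_\ell$ times. This costs at most $2kp_\ell Q_\ell\le qT/(2J)$ queries. Step 2 adds $p_JT\le T/4$. ∎

### 3.2 Regret guarantee

**Theorem 3.** The expected regret of Algorithm 1 is $O(J^2\Psi(k,q)\sqrt T+Jk)$.

**Proof sketch.** Ignore factors of $J$. The anchor of level $\ell$ summarises $m_{\ell-1}$ rounds with $qm_\ell$ queries, so its squared error is about $\eta_\ell^2m_{\ell-1}^2/(qm_\ell)$. Once every $m_\ell$ rounds, the next level pays this squared error divided by $\eta_{\ell+1}$. A larger $\eta_{\ell+1}$ lowers the payment but requires denser sampling, since sampling costs $\eta_{\ell+1}/p_{\ell+1}$ per round. Setting both costs to $\gamma$ per round gives (1). Once $p_{J+1}\le p_J$, the next level can reuse the current sample, and plain OGD finishes the job. Appendix B gives the proof.

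## 4 Lower Bound

**Theorem 4.** For all $T\ge2$, $1\le k\le T$ and $q\ge1$, there is a dimension $d$ such that every $(\alpha,\varepsilon)$-OLU with budget $q$ on the ball of radius $1/2$ in $\mathbb R^d$ has expected regret at least

$$c(\alpha,\varepsilon)\big(k+\Psi(k,q)\sqrt T/\log T\big)$$

on some input whose costs share a minimiser.

For fixed $\alpha,\varepsilon$, the dimension is $(qT)^{O(\log\log16k)}$. It is polynomial in $qT$ if $\Psi$ is replaced by any fixed $\Psi_j$.

**Proof sketch.** Each cost is a maximum of affine pieces along random directions. As in classical oracle lower bounds [10, 11], this confines the learner to the span of the subgradients it has seen. Our use of exponentially many directions indexed by subsets is related to [12].

There are two kinds of pieces. A *test* checks one random component of a hidden vector. Its subgradient reveals that component, mixed with a *key* that identifies the round. A *rule* penalises correlation with keys. Its subgradient cancels keys only weakly, and it contains a fresh *tag* tied to the rounds whose keys triggered it.

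When one of those rounds is deleted, the tag must vanish from the output, because the reference run could not have found it. Random deletions thus leave only recently discovered rules usable. The budget limits their number, so they need large coefficients, and their tags are prominent in the output.

The next level treats these tags as its hidden vector and repeats the construction on a shorter time scale. The parameters again follow (1). When $p_J$ reaches $1$, there are more hidden components than rounds in which to learn them. Appendix C gives the proof.

**Corollary 1.** Let $k\le\sqrt T$. Regret $O(\sqrt T)$ is achievable with $k^2T$ queries. Conversely, worst-case regret at most $\rho\sqrt T$ requires $\Omega\big(k^2T/(\rho\log T)^8\big)$ queries, among learners with budget $q\ge1$.

*Proof.* For $q=k^2$ we have $\Psi=1$ and $J=1$. For the converse, use $\Psi\ge\Psi_2=(k^2/q)^{1/8}$. ∎

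## 5 Discussion and Open Problems

The table compares guarantees that hold for every deletion schedule. It omits logarithmic factors and the dependence on $\varepsilon$.

| Algorithm | Costs | Regret | Queries per round |
|---|---|---|---|
| Passive OLU [1] | smooth, quadratic growth | $k^{1.1}\sqrt{dT}+k^2$ | $1$ |
| Private online learning, as in [1] | Lipschitz | $k\sqrt{dT}$ | $1$ |
| Restart at each deletion | Lipschitz | $\sqrt{kT}$ | $1$ |
| Algorithm 1 (optimal) | Lipschitz | $k+k^{1-1/\sqrt2}\sqrt T$ | $1$ |
| Algorithm 1 (optimal) | Lipschitz | $k+k^{1/8}\sqrt T$ | $k$ |
| Algorithm 1 (optimal) | Lipschitz | $k+\sqrt T$ | $k^2$ |

Replaying OGD after each deletion has budget $O(k)$. In [1], retraining at this cost serves as the benchmark with regret $\sqrt T$. Theorem 4 shows that, without smoothness, no method reaches that benchmark at that cost. Subgradient methods were already known to be unstable on non-smooth losses [13], but our obstruction applies to every algorithm.

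Three questions remain. Our lower bound needs high dimension, and the trade-off for a given $d$ is open. Our budget is amortised and in expectation, and a hard cap on each deletion may change the answer. Finally, the upper bound assumes that the costs and requests do not depend on the learner's outputs.

## References

[1] Y. Hu, B. Schölkopf, A. Sanyal. Online learning and unlearning. arXiv:2505.08557, 2025.

[2] S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete: gradient-based methods for machine unlearning. ALT, 2021.

[3] L. Bourtoule et al. Machine unlearning. IEEE S&P, 2021.

[4] E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT, 2021.

[5] E. Ullah, R. Arora. From adaptive query release to machine unlearning. ICML, 2023.

[6] M. Van Waerebeke, M. Lorenzi, G. Neglia, K. Scaman. When to forget? Complexity trade-offs in machine unlearning. ICML, 2025.

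[7] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, C. Zhang. Ticketed learning–unlearning schemes. COLT, 2023.

[8] M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.

[9] T. Nguyen-Tang, R. Arora. Exact unlearning in reinforcement learning. ICML, 2026.

[10] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[11] B. Woodworth, N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

[12] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

[13] R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.

[14] A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. ICML, 2012.

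[15] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[16] I. Mironov. Rényi differential privacy. IEEE CSF, 2017.

## A Omitted Proofs for Section 2

*Proof of Lemma 1.* (a) Induction gives $A_{j+1}\ge3A_j$ and $A_j^2-A_{j+1}A_{j-1}=2^{j-1}$. Therefore

$$\mu_{j+1}-\mu_j=\frac{2^{j-1}}{A_jA_{j+1}}\le\frac13\Big(\frac29\Big)^{j-1},\qquad \nu_{j+1}-\nu_j=\frac{A_{j+1}-A_j-2^j}{2A_jA_{j+1}}>0 .$$

The characteristic roots of the recurrence are $2\pm\sqrt2$, which gives the limits. For $j\ge J_0$ we get $\mu_j-\mu_{J_0}\le4^{1-J_0}$, and hence $\Psi_j\le2\Psi_{J_0}$.

The same formulas show that $\Psi_{j+1}\ge\Psi_j$ exactly when $q\le k^{\lambda_j}$, where $\lambda_j=2^j/(A_{j+1}-A_j-2^j)$. The sequence $\lambda_j=2,\frac23,\frac4{13},\frac4{25},\dots$ is decreasing, which gives the table in Section 2.2.

(b) The numbers $\log(p_j/q)$ satisfy the same recurrence as $A_j$. Thus $p_j/q=(p_1/q)^{A_j}(p_0/q)^{-2A_{j-1}}$, which is the claim. ∎

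## B Omitted Proofs for Section 3

Subtract constants so that $0\le f_t\le1$ on $\mathcal K$. A *level-$\ell$ epoch* is the set of rounds between consecutive refreshes of level $\ell$. The only level-$0$ epoch is $[T]$.

For an epoch $I$, let $\hat x_I$ be its anchor. For $\ell\ge1$, let $\Phi_I$ be the objective (2) that defined it, and let $x_I$ be the exact minimiser of $\Phi_I$ on $\mathcal K$. Write $E_\ell=\mathbb E\sum_I\|\hat x_I-x_I\|^2$, where the sum is over level-$\ell$ epochs.

**Lemma 2.** For $1\le\ell\le J$, we have $E_\ell\le1280J^3\gamma^2Tp_{\ell+1}$.

*Proof.* We first analyse (3) in the standard way [14]. Fix a refresh, and write $\eta=\eta_\ell$ and $G=|S|/p_\ell$. By induction, $\|v_i-\hat x_{\ell-1}\|\le\eta G$. So (3) is a projected step of size $\eta/(i+1)$ along an unbiased subgradient of $\Phi_I$ of norm at most $2G$. Since $\Phi_I$ is $1/\eta$-strongly convex, $r_i=\mathbb E\|v_i-x_I\|^2$ satisfies

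$$r_1\le\eta^2G^2,\qquad r_{i+1}\le\Big(1-\frac2{i+1}\Big)r_i+\frac{4\eta^2G^2}{(i+1)^2}.$$

Induction gives $r_i\le4\eta^2G^2/i$.

A refresh is triggered by a multiple of $m_\ell$ or by the mark of a deleted round, which is not in $S$. Conditional on any one trigger, $|S|$ is dominated by a $\mathrm{Bin}(m_{\ell-1},p_\ell)$ variable. As $m_{\ell-1}p_\ell\ge1/4$, this gives $\mathbb EG^2\le5m_{\ell-1}^2$. The expected number of triggers is at most $2kp_\ell$, so

$$E_\ell\le2kp_\ell\cdot20\eta_\ell^2m_{\ell-1}^2\cdot\frac{8J}{qm_\ell}\le1280JT\,\frac{\eta_\ell^2p_\ell^2}{q\,p_{\ell-1}^2}.$$

Now use $\eta_\ell\le J\gamma p_\ell$ and (1). ∎

Let $U$ be the set of rounds that are ever deleted, and let $F_I=\sum_{t\in I\setminus U}f_t$. For $0\le\ell\le J$, define

$$M_\ell=\mathbb E\sum_{I}\min_{x\in\mathcal K}\Big[F_I(x)+\frac{\|x-\hat x_I\|^2}{2\eta_{\ell+1}}\Big],$$

where the sum is again over level-$\ell$ epochs.

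**Lemma 3.** For $1\le\ell\le J$,

$$M_\ell\le M_{\ell-1}+\frac{\eta_\ell T}{p_\ell}+k+\frac{E_\ell}{2(\eta_{\ell+1}-\eta_\ell)} .$$

*Proof.* Write $\eta=\eta_\ell$ and $p=p_\ell$. Condition on the marks of $U$. This fixes all epochs and leaves the other marks independent and uniform. For a level-$\ell$ epoch $I$, let

$$\hat F_I=\frac1p\sum_{t\in I\setminus U,\ \xi_t\le p}f_t,\qquad w_I=\arg\min_{x\in\mathcal K}\Big[\hat F_I(x)+\frac{\|x-x_I\|^2}{2\eta}\Big].$$

*Sampling error.* We use the stability argument of [15]. The point $x_I$ is independent of the marks in $I\setminus U$. Adding one term $f_t/p$ to the objective moves $w_I$ by at most $\eta/p$. Hence, for $t\in I\setminus U$,

$$\mathbb E\big[p^{-1}\mathbf 1\{\xi_t\le p\}f_t(w_I)\big]=\mathbb E[f_t(w_I)\mid\xi_t\le p]\ge\mathbb Ef_t(w_I)-\eta/p .$$

Summing over $t$ gives $\mathbb EF_I(w_I)\le\mathbb E\hat F_I(w_I)+\eta|I|/p$.

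*Anchor error.* Cauchy–Schwarz and the strong convexity of $\Phi_I$ give

$$\frac{\|w_I-\hat x_I\|^2}{2\eta_{\ell+1}}\le\frac{\|w_I-x_I\|^2}{2\eta}+\frac{\|x_I-\hat x_I\|^2}{2(\eta_{\ell+1}-\eta)},$$

$$\hat F_I(w_I)+\frac{\|w_I-x_I\|^2}{2\eta}\le\Delta_I:=\min(\Phi_I+\hat F_I)-\min\Phi_I .$$

Evaluate each minimum in $M_\ell$ at $w_I$. It remains to show that $\mathbb E\sum_I\Delta_I\le M_{\ell-1}+k$.

*Telescoping.* Let $I_1,\dots,I_r$ be the level-$\ell$ epochs inside a level-$(\ell-1)$ epoch $W$. Then $\min\Phi_{I_1}=0$. Define $\Phi_{I_{r+1}}=\|\cdot-\hat x_W\|^2/(2\eta)+\sum_a\hat F_{I_a}$.

Passing from $\Phi_{I_a}+\hat F_{I_a}$ to $\Phi_{I_{a+1}}$ adds nonnegative terms and removes some terms $f_u/p\le1/p$ with $u\in U\cap W$ and $\xi_u\le p$. Each such term is removed at most once. Therefore

$$\sum_a\Delta_{I_a}\le\min\Phi_{I_{r+1}}+\frac1p\,\big|\{u\in U\cap W:\xi_u\le p\}\big| .$$

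The anchor $\hat x_W$ is independent of the marks in $W\setminus U$. By Jensen's inequality, $\mathbb E\min\Phi_{I_{r+1}}\le\mathbb E\min_x[F_W(x)+\|x-\hat x_W\|^2/(2\eta)]$. Sum over $W$ and average over the marks of $U$. ∎

*Proof of Theorem 3.* In a level-$J$ epoch $I$, the usual OGD inequality gives, for every $x\in\mathcal K$,

$$\frac1{p_J}\sum_{t\in I,\ \xi_t\le p_J}\big(f_t(z_t)-f_t(x)\big)\le\frac{\|x-\hat x_I\|^2}{2\eta_{J+1}}+\frac{\eta_{J+1}}{2p_J^2}\,\big|\{t\in I:\xi_t\le p_J\}\big| .$$

Take $x$ to be the minimiser in the definition of $M_J$. Given the marks of $U$, neither $x$ nor $z_t$ depends on $\xi_t$ for $t\in I\setminus U$. Over all epochs, the terms with $t\in U$ contribute at least $-k$ to the left side in expectation. The rounds in $U$ cost the learner at most $k$. Hence

$$\mathbb E\sum_tf_t(z_t)\le M_J+\tfrac12(J+1)\gamma T+2k .$$

We also have $M_0\le\min F+\rho^2/(2\gamma)$, and $\eta_{\ell+1}-\eta_\ell\ge\gamma p_{\ell+1}$ for all $1\le\ell\le J$. By Lemmas 2 and 3, the expected regret is at most $\rho^2/(2\gamma)+O(J^4\gamma T+Jk)$. Substituting $\gamma$ completes the proof. ∎

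## C Omitted Proofs for Section 4

Throughout, $\mathcal K$ is the ball of radius $1/2$ centred at the origin. We bound the regret on a random input, which implies the same bound on some fixed input.

We use Definition 1 only through the following fact. If $D_\alpha(P\|Q)\le\varepsilon$, then $P(E)\le(e^\varepsilon Q(E))^{1-1/\alpha}$ for every event $E$ [16, Proposition 10]. Put $\zeta=e^{-\varepsilon}10^{-\alpha/(\alpha-1)}$. Jensen's inequality extends the fact to random inputs, and to events that depend on the input:

> **(U)** An event about $z_t$ that has probability at most $\zeta$ in the reference run has probability at most $1/10$ in the real run.

**The term $k$.** Let $d\ge4/\zeta$ and let $\iota$ be uniform in $[d]$. Use the cost $\frac12-x_\iota$ in the first $k$ rounds, deleting each immediately, and use zero costs afterwards. For $t\le k$, the reference output is independent of $\iota$. Its $\iota$-th coordinate therefore exceeds $1/4$ with probability at most $4/d$. By (U), the expected regret is at least $k/5$.

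The rest of this appendix proves the other term. We may assume that $T$ is a power of two, since padding with zero costs changes only the constants.

### C.1 Parameters and deletions

Let

$$N=\lceil100qT/\zeta\rceil\ge1000T,\qquad \Lambda=4\log_2T\,\ln N,\qquad k'=\max\{1,k/\Lambda\},\qquad q'=30q .$$

Let $J_0$ be the least integer with $4^{J_0-1}\ge\log_2(2k)$. In this appendix, $J$ is the least $j\le J_0$ that maximises $\Psi_j(k',q')$, and $\rho=\Psi_J(k',q')$. By Lemma 1, $\rho\ge\Psi(k',q')/2$.

Define $p_j$ by (1) with $k',q'$ in place of $k,q$. Then $p_j\le1$ for $j\le J$, and $p_J=1$. If $p_j\le p_{j-1}$ and $p_j\le1$, then (1) gives $p_{j+1}\le p_j$. A sequence that decreased could thus never return to $1$, so $p_0\le\dots\le p_J$.

For $0\le\ell<J$, let $m_\ell$ be the power of two in $[T/(k'p_\ell),\,2T/(k'p_\ell))$. In particular, $m_0=T$. For $1\le\ell\le J$, let $n_\ell=\lceil2p_\ell m_{\ell-1}\rceil$. Since $p_\ell m_{\ell-1}\ge1$, we have $n_\ell\le3p_\ell m_{\ell-1}$. Substituting and using (1), we obtain

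$$\frac{n_\ell m_\ell}{m_{\ell-1}}\ge\frac{2T}{k'}\quad\text{and}\quad n_\ell^2\ge10q\,m_\ell n_{\ell+1}\qquad(1\le\ell<J),\tag{4}$$

$$n_J\ge2m_{J-1},\qquad n_1\le3T/\rho^2 .\tag{5}$$

From now on, a *level-$\ell$ epoch* is a dyadic interval of $[T]$ of length $m_\ell$.

**Deletions.** Consider each $1\le\ell<J$, each power of two $h$ with $1\le h<m_{\ell-1}/m_\ell$, and each dyadic interval $B$ of length $hm_\ell$. At the last round of $B$, draw $\lceil4hm_{\ell-1}\ln N/n_\ell\rceil$ independent uniform rounds from the level-$(\ell-1)$ epoch containing $B$. Request the deletion of those that have been played and are not yet deleted.

By (4), each pair $(\ell,h)$ produces at most $4k'\ln N$ draws. Different pairs have different lengths $hm_\ell$, so there are at most $\log_2T$ pairs. If $k'=1$, then $J=1$ and there are no draws. In either case there are at most $k$ requests.

### C.2 The costs

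A *weight vector* is a vector of Euclidean norm at most $1$ with coordinates in $\frac1N\mathbb Z$. It has at most $N^2$ nonzero coordinates.

**Rules.** Level $0$ has one rule, the *root* $o$, with $h(o)=1$. For $1\le\ell<J$, a level-$\ell$ rule $\sigma$ consists of:

- a level-$(\ell-1)$ epoch $W(\sigma)$;
- weight vectors $c^\sigma_1,\dots,c^\sigma_{n_\ell}$, indexed by the level-$(\ell-1)$ rules and not all zero;
- a round $s(\pi,j)\in W(\sigma)$ for each *entry*, meaning each pair $(\pi,j)$ with $c_j^\sigma(\pi)\ne0$;
- a serial number in $[N+1]$.

Let $S(\sigma)$ be the set of the rounds $s(\pi,j)$, and let $w(\sigma)$ be the number of $j$ with $c^\sigma_j\ne0$. Let $h(\sigma)$ be the largest power of two not exceeding $\min\{n_\ell/w(\sigma),\,m_{\ell-1}/m_\ell\}$. The *blocks* of $\sigma$ are the dyadic intervals of length $h(\sigma)m_\ell$.

The *expiry* $e(\sigma)$ is the earlier of $\max W(\sigma)$ and the time of the first request naming a round in $S(\sigma)$. The rule is *exposed* at $t$ if $t$ and $e(\sigma)$ lie in the same block. The root is always exposed.

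**Coordinates.** For $1\le\ell\le J$, each level-$(\ell-1)$ rule $\pi$ owns distinct standard basis vectors

$$\mathsf w_\pi,\qquad \mathsf a_{\pi,r,j},\qquad \mathsf b_{\pi,W,j},\qquad \mathsf v_{\pi,s,j}$$

of a space $\mathbb R^M$. Here $j\in[n_\ell]$, $r\in\mathbb Z/h(\pi)\mathbb Z$, $s\in[T]$, and $W$ is a level-$(\ell-1)$ epoch. We write $y[\mathsf e]$ for the coordinate of $y$ along a basis vector $\mathsf e$. Define

$$\mathrm{tag}(\pi)=\mathsf w_\pi+\frac1{\sqrt{h(\pi)n_\ell}}\sum_{r,j}\mathsf a_{\pi,r,j},\qquad \mathrm{key}(\pi,s,j)=\mathsf b_{\pi,W,j}+\mathsf v_{\pi,s,j}\quad(W\ni s).$$

The root has the vector $g_o=\mathrm{tag}(o)$. A level-$\ell$ rule with $\ell\ge1$ has the vector

$$g_\sigma=\mathrm{tag}(\sigma)+\frac1{n_\ell}\sum_{(\pi,j)}c^\sigma_j(\pi)\,\mathrm{key}(\pi,s(\pi,j),j).$$

**Tests.** A *test* is a tuple $(\ell,t,j,c)$, where $\ell\in[J]$, $t\in[T]$, $j\in[n_\ell]$, and $c$ is a weight vector on the level-$(\ell-1)$ rules. Its entries are the rules $\pi$ with $c(\pi)\ne0$. With $r_\pi(t)=\lceil t/m_{\ell-1}\rceil\bmod h(\pi)$, its vector is

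$$g=\sum_\pi c(\pi)\big(\mathsf a_{\pi,r_\pi(t),j}+\mathrm{key}(\pi,t,j)\big).$$

A *piece* $\varphi$ is a test or a non-root rule. Let $|\varphi|\le N^3$ be its number of entries. The definitions give $\|\mathrm{tag}(\pi)\|_1\le N/2$, $\|g_\varphi\|_1\le N|\varphi|$ and $\|g_\varphi\|_2\le2$. Each entry is described by a rule of the previous level and $O(\log N)$ bits. Hence $M$ and the number of pieces are at most $\exp(N^{O(J)})$.

**Costs.** Set $\theta=N^{-5}$ and $\delta=N^{-10}$. Let $\Gamma\in\mathbb R^{d\times M}$ have independent $\mathcal N(0,1/d)$ entries. Draw independent uniform *types* $j_{\ell,t}\in[n_\ell]$. Define

$$y(x)=\Gamma^\top x+\tfrac14g_o,\qquad f_t(x)=\frac14\max_\varphi\big[\langle g_\varphi,y(x)\rangle-\theta|\varphi|\big].\tag{6}$$

The maximum is over all non-root rules, and all tests $(\ell,t,j_{\ell,t},c)$ whose entries are exposed at $t$. We call the bracket the *value* of $\varphi$. The oracle selects the first maximiser $\varphi$ in a fixed order and answers with the subgradient $\Gamma g_\varphi/4$. We say that it *returns* $\varphi$. The empty test shows that $f_t\ge0$.

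Call $\Gamma$ *regular* if every entry of $\Gamma^\top\Gamma-I$ is at most $N^{-12}$ in absolute value. Then $\|\Gamma g_\varphi\|\le4$, so the costs are $1$-Lipschitz. Moreover, $x^\star=-\Gamma g_o/4$ lies in $\mathcal K$ and satisfies $\|y(x^\star)\|_\infty\le\delta$. Since $N\delta\le\theta$, we get $f_t(x^\star)=0$ for all $t$, so the regret equals the total cost. If $\Gamma$ is not regular, the adversary uses zero costs instead.

### C.3 What the learner can discover

When the learner produces a query or an output $x$, let $V$ be the span of the vectors of the pieces returned so far. Put $\bar y(x)=P_V\Gamma^\top x+g_o/4$, where $P_V$ is the orthogonal projection onto $V$. A run is *tame* if $\|y(x)-\bar y(x)\|_\infty\le\delta$ for every $x$ produced after at most $N$ answers.

**Lemma 4.** For some $d=N^{O(J)}$, the following holds. Fix the learner's random seed, the requests and the positions of $\perp$. With probability at least $1-1/N$, the matrix $\Gamma$ is regular and the run is tame, whichever pieces are used to answer the queries.

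*Proof.* Fix pieces $\varphi_1,\dots,\varphi_N$ and answer the $i$-th query using $\varphi_i$. If the learner is undefined on these answers, extend it arbitrarily. The $i$-th answer depends only on the query point and $\Gamma g_{\varphi_i}$. So a point $x$ produced after $i$ answers is a function of $\Gamma P_V$, where $V=\mathrm{span}(g_{\varphi_1},\dots,g_{\varphi_i})$ is a fixed subspace.

The matrix $\Gamma(I-P_V)$ is independent of $\Gamma P_V$. Given $x$, each coordinate of $y(x)-\bar y(x)=(I-P_V)\Gamma^\top x$ is therefore a centred Gaussian of variance at most $1/d$. It exceeds $\delta$ in absolute value with probability at most $2e^{-d\delta^2/2}$.

Take a union bound over the $\exp(N^{O(J)})$ choices of the pieces, the point and the coordinate. Regularity follows from Bernstein's inequality and a union bound over the $M^2$ entries. ∎

A rule is *discovered* once it has been returned, and the root is discovered from the start. A coordinate is *touched* once it is nonzero in $g_o$ or in a returned vector. Thus $\bar y$ vanishes on untouched coordinates. Since $\mathsf b$ and $\mathsf v$ occur only inside keys,

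$$\bar y[\mathsf b_{\pi,W,j}]=\sum_{s\in W}\bar y[\mathsf v_{\pi,s,j}].\tag{7}$$

**Lemma 5.** Consider a tame run answered according to (6), where the set of exposed rules may be replaced by an arbitrary set at each query. During the first $N$ answers:

1. no coordinate owned by an undiscovered rule is touched, and every entry of a returned test is an already discovered rule;
2. a coordinate $\mathsf v_{\pi,s,j}$, with $\pi$ of level $\ell-1$, is touched only if $f_s$ has been queried and $j=j_{\ell,s}$;
3. for each discovered non-root rule $\sigma$, all rounds of $S(\sigma)$ have been queried, and $|S(\sigma)|\ge w(\sigma)$.

*Proof.* Claim 3 follows from claim 2, because different values of $j$ require different rounds. We prove claims 1 and 2 by induction on the answers. Write $y,\bar y$ for the vectors of the current query.

Suppose that a test is returned. An undiscovered entry would contribute at most $3\delta-\theta<0$ to its value, so dropping it would give a better test. Hence all entries are discovered, and both claims persist.

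Returning an already discovered rule touches nothing new. So suppose that a new level-$\ell$ rule $\sigma$ is returned. It suffices to show that $\mathsf v_{\pi,s(\pi,j),j}$ was already touched for each entry $(\pi,j)$. Assume that this fails for some entry, and let $\varsigma$ be the sign of $c_j^\sigma(\pi)$.

Any modification of $\sigma$ can be given an unused serial number. Both tags are then untouched, so the change of tag alters the value by at most $N\delta$. Compare $\sigma$ with the rule obtained by dropping the entry, or with the empty test if there is no other entry. Maximality gives

$$\frac{c_j^\sigma(\pi)}{n_\ell}\big\langle\mathrm{key}(\pi,s(\pi,j),j),y\big\rangle\ge\theta-N\delta .$$

Hence $\varsigma\,\bar y[\mathsf b_{\pi,W(\sigma),j}]\ge\theta-N\delta-2\delta\ge\theta/2$. By (7), some $s'\in W(\sigma)$ has $\varsigma\,\bar y[\mathsf v_{\pi,s',j}]\ge\theta/N$. Since $|c_j^\sigma(\pi)|/n_\ell\ge N^{-2}$, replacing $s(\pi,j)$ by $s'$ raises the value by at least $N^{-2}(\theta/N-2\delta)-N\delta>0$. This contradicts maximality. ∎

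### C.4 Few rules remain usable

The *date* of a query is the index $t$ of the next output. Queries after $z_T$ play no role. Let $e_t(\sigma)=\min\{e(\sigma),t\}$, which is determined by the requests made before round $t$.

The costs depend on future deletions through exposure. The next lemma shows that the learner cannot exploit this to find long-lived rules.

**Lemma 6.** With probability at least $1-2/N$, the matrix $\Gamma$ is regular, the real run is tame, and the following holds. If a rule $\sigma$ is returned at date $t$ among the first $N$ answers, then $e_t(\sigma)$ and $e(\sigma)$ lie in the same block of $\sigma$.

*Proof.* Consider a *provisional run* with the same requests, in which a query of date $t$ is answered using $e_t$ in place of $e$ to define exposure. Up to date $t$, this run is independent of the draws made at times $t$ and later.

Suppose that it returns a level-$\ell$ rule $\sigma$ at date $t$, with $S(\sigma)\subseteq[t-1]$ and $|S(\sigma)|\ge w(\sigma)$. The conclusion is immediate if $t>\max W(\sigma)$. Otherwise, let $B\subseteq W(\sigma)$ be the block containing $t$. The conclusion can fail only if $e(\sigma)>\max B$.

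In that case $B\ne W(\sigma)$, so the definition of $h(\sigma)$ gives $|S(\sigma)|>n_\ell/(2h(\sigma))$. Moreover, all draws for $B$ must miss $S(\sigma)$. This has conditional probability at most

$$\exp\Big(-\frac{|S(\sigma)|}{m_{\ell-1}}\cdot\frac{4h(\sigma)m_{\ell-1}\ln N}{n_\ell}\Big)\le N^{-2}.$$

Combine a union bound over $N$ answers with Lemmas 4 and 5. With probability at least $1-2/N$, the matrix $\Gamma$ is regular, both runs are tame, and the conclusion holds for the provisional run.

On this event, the two runs agree for $N$ answers. To see this, consider a query of date $t$ to $f_s$, where $s<t$. If $s$ and $e(\pi)$ share a block, so do $s$ and $e_t(\pi)$. Hence the provisional oracle maximises over a superset of the true pieces.

By Lemma 5, every non-root entry $\pi$ of a test that it returns was discovered at some date $t_0\le t$. We have $e_{t_0}(\pi)\le e_t(\pi)\le e(\pi)$, so all three lie in one block. Thus $\pi$ is truly exposed at $s$. The provisional answer is therefore a true piece, and so it is the true answer. ∎

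Let $\mathcal G$ be the event of Lemma 6, intersected with the event that the real run makes at most $N$ queries. By Markov's inequality, $\Pr(\mathcal G)\ge0.9$.

Call a non-root rule *live* at $t$ if it was discovered by date $t$ and $e(\sigma)\ge t$. The root is always live. Let $\mathcal L_\ell(t)$ be the set of live level-$\ell$ rules.

**Lemma 7.** Let $t$ be uniform in $[T]$. With probability at least $1/2$, the event $\mathcal G$ holds and:

1. every rule live at $t$ is exposed at $t$;
2. $\sum_{\sigma\in\mathcal L_\ell(t)}1/h(\sigma)\le10q\,m_\ell$ for all $1\le\ell<J$;
3. $|y(z_t)[\mathsf w_\sigma]|\le\delta$ for every rule $\sigma$ such that a round of $S(\sigma)$ was deleted before round $t$.

*Proof.* On $\mathcal G$, all times at which $\sigma$ is live lie in the block containing $e(\sigma)$. This gives claim 1. It also shows that a level-$\ell$ rule is live for at most $h(\sigma)m_\ell$ rounds. So on $\mathcal G$, the sum

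$$\sum_t\sum_{\ell=1}^{J-1}\frac1{m_\ell}\sum_{\sigma\in\mathcal L_\ell(t)}\frac1{h(\sigma)}$$

is at most the number of queries. By Markov's inequality, the probability that $\mathcal G$ holds and claim 2 fails is at most $1/10$.

For claim 3, consider the reference run for the requests made before round $t$. It cannot query the deleted rounds. If it is tame and makes at most $N$ queries, then by Lemma 5 it discovers none of the rules in claim 3. Their coordinates $\mathsf w_\sigma$ are untouched, so its output satisfies the claim.

Hence, in the reference run, the probability that $\Gamma$ is regular and claim 3 fails is at most $(1+qT)/N\le\zeta$. By (U), this probability is at most $1/10$ in the real run. ∎

### C.5 The learner's cost

Let $\bar f_t$ be the average of $f_t$ over the types $j_{1,t},\dots,j_{J,t}$. The output $z_t$ does not depend on these types, so $\mathbb Ef_t(z_t)=\mathbb E\bar f_t(z_t)$.

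**Lemma 8.** On the event of Lemma 7, $\bar f_t(z_t)\ge1/(224J\sqrt{n_1})$.

*Proof.* Write $\bar y=\bar y(z_t)$ and $\mathcal L_\ell=\mathcal L_\ell(t)$. The vector $\bar y$ is a sum $\sum_\pi\beta_\pi g_\pi$ over discovered rules, plus a combination of returned test vectors. Here $\beta_\pi=\bar y[\mathsf w_\pi]$ and $\beta_o=1/4$. Define

$$\phi_\ell=\Big(\sum_{\pi\in\mathcal L_{\ell-1}}\frac{\beta_\pi^2}{h(\pi)n_\ell}\Big)^{1/2},\qquad \lambda=4\bar f_t(z_t)+2N^{-2}.$$

Then $\phi_1=1/(4\sqrt{n_1})$. We will show that $\phi_\ell\le\phi_{\ell+1}+7\lambda$ for $\ell<J$, and that $\phi_J\le4\lambda$.

Fix $\ell$, and let $W$ be the level-$(\ell-1)$ epoch containing $t$. For $j\in[n_\ell]$, define two vectors indexed by $\pi\in\mathcal L_{\ell-1}$:

$$X_j(\pi)=\bar y[\mathsf a_{\pi,r_\pi(t),j}],\qquad Y_j(\pi)=\bar y[\mathsf b_{\pi,W,j}].$$

*Step 1: the cost controls $X_j$ and $Y_j$.* Let $v\ne0$ have at most $N$ nonzero coordinates. Rounding $v/\|v\|$ towards zero gives a weight vector $c$ whose nonzero coordinates have the signs of $v$, and $\langle c,v\rangle\ge\|v\|/2$. Also, the value of any piece at $z_t$ is at least

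$$\langle g_\varphi,\bar y\rangle-(N\delta+\theta)N^3\ge\langle g_\varphi,\bar y\rangle-2N^{-2}.$$

For each $j$, use the test $(\ell,t,j,c)$ with $c$ obtained from $X_j+Y_j$. Its entries are exposed at $t$, and the coordinates $\mathsf v_{\pi,t,j}$ are untouched. Averaging over $j$ gives

$$\frac1{n_\ell}\sum_j\|X_j+Y_j\|\le2\lambda.\tag{8}$$

For $\ell<J$, use a rule on $W$ with $c_j$ obtained from $Y_j$ and an unused serial number, so that its tag is untouched. By (7), we can choose each $s(\pi,j)$ so that $\bar y[\mathsf v_{\pi,s(\pi,j),j}]$ has the sign of $Y_j(\pi)$. This gives the following bound, which is trivial if all $Y_j$ vanish:

$$\frac1{n_\ell}\sum_j\|Y_j\|\le2\lambda.\tag{9}$$

*Step 2: a linear identity.* Fix $\pi\in\mathcal L_{\ell-1}$ and $j$. The functional $y\mapsto y[\mathsf a_{\pi,r_\pi(t),j}]-y[\mathsf b_{\pi,W,j}]$ vanishes on every returned test vector. Indeed, suppose that a returned test of round $s$ has the entry $\pi$. Then $\pi$ is exposed at both $s$ and $t$, so these rounds lie within $h(\pi)$ consecutive level-$(\ell-1)$ epochs. Hence $r_\pi(s)=r_\pi(t)$ if and only if $s\in W$.

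Applying the functional to $\bar y$ gives

$$\frac{\beta_\pi}{\sqrt{h(\pi)n_\ell}}=X_j(\pi)-Y_j(\pi)+\frac1{n_\ell}\sum_\sigma\beta_\sigma c_j^\sigma(\pi),\tag{10}$$

where $\sigma$ ranges over the discovered level-$\ell$ rules with $W(\sigma)=W$.

*Step 3: the levels $\ell<J$.* Take Euclidean norms over $\pi$ in (10) and average over $j$. We have $\|X_j-Y_j\|\le\|X_j+Y_j\|+2\|Y_j\|$ and $\frac1{n_\ell}\sum_j\|c_j^\sigma\|\le w(\sigma)/n_\ell\le1/h(\sigma)$. By (8) and (9),

$$\phi_\ell\le6\lambda+\frac1{n_\ell}\sum_\sigma\frac{|\beta_\sigma|}{h(\sigma)} .$$

If a rule in this sum is not live, then a round of $S(\sigma)$ was deleted before round $t$. Claim 3 of Lemma 7 and tameness give $|\beta_\sigma|\le2\delta$. These rules contribute at most $2N\delta\le\lambda$ in total.

For the live rules, Cauchy–Schwarz, claim 2 of Lemma 7 and (4) give

$$\sum_{\sigma\in\mathcal L_\ell}\frac{|\beta_\sigma|}{h(\sigma)}\le\sqrt{10q\,m_\ell}\,\sqrt{n_{\ell+1}}\,\phi_{\ell+1}\le n_\ell\,\phi_{\ell+1}.$$

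Thus $\phi_\ell\le\phi_{\ell+1}+7\lambda$.

*Step 4: the last level.* There are no level-$J$ rules, so for $\ell=J$ the sum in (10) is empty. By (5), at least half of the indices $j$ are not the type of any round in $W$. For these, $Y_j=0$ and $\|X_j\|=\phi_J$. Then (8) gives $\phi_J\le4\lambda$.

Altogether, $\lambda\ge\phi_1/(7J)=1/(28J\sqrt{n_1})$. The term $2N^{-2}$ is at most half of this bound, which proves the lemma. ∎

*Proof of Theorem 4.* The costs are nonnegative. By Lemmas 7 and 8 and (5), the expected regret is at least

$$\frac{T}{448J\sqrt{n_1}}\ge\frac{\rho\sqrt T}{800J}\ge\frac{\Psi(k',q')\sqrt T}{1600J_0}.$$

If $q\ge k^2$, then $\Psi(k',q')\ge1=\Psi(k,q)$. Otherwise $q\le T^2$, so $\Lambda=O_{\alpha,\varepsilon}(\log^2T)$. Since $\mu_j,\nu_j\le0.3$, we then have $\Psi(k',q')\ge\Psi(k,q)/(30\Lambda)^{0.3}$.

As $J_0=O(\log\log16k)$, the regret is $\Omega_{\alpha,\varepsilon}\big(\Psi(k,q)\sqrt T/\log T\big)$ in both cases. Together with the bound $k/5$, this proves the theorem. Running the same argument with $J_0=j$ gives the bound for a fixed $\Psi_j$ in dimension $N^{O(j)}$. ∎
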